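# The Exact Cost of Turning a Helper Code into an Information Bottleneck Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite memoryless pair $(X,Y)$, the Information Bottleneck curve $F$ solves two coding problems. In one, a description of $X^n$ must be informative about each letter $Y_i$ separately. In the other, source coding with a helper, it only has to shorten the description of the block $Y^n$. We determine how far apart these problems are for individual codes. Take a helper code of rate $R$ that saves $I_Y$ bits per letter with vanishing error, and let its encoder append a *hint*. The least hint rate that yields per-letter information $I_Y$ for every such code is $\min\{\rho,F^{-1}(I_Y)\}$, where $\rho$ is the largest $r$ with $I_Y+r\le F(R+r)$. The lower bound is a helper code whose message gives no asymptotic advantage at any hint rate below $\rho$. The upper bound comes from a sampling procedure that applies to every code. The procedure also gives a bound that is independent of the block length. At a rate where $F$ has right slope $s<1$, a code that falls $K$ bits short of the optimal block information is repaired by a randomized hint of conditional entropy at most $K/(1-s)+O(\log(K+2))$. The factor $1/(1-s)$ is optimal when $F(R)>0$.

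## 1 Introduction

A compressed representation of data can be useful for prediction in two senses. It may help a learner who predicts the labels in sequence and sees each true label after predicting it. It may also help a learner who must predict every label from the representation alone. Let $M$ represent an i.i.d. sample $X^n$ with labels $Y^n$. Under logarithmic loss the first learner gains $I(M;Y^n)$. The second gains $\sum_i I(M;Y_i)$, which is never larger.

Each gain has a coding theorem. The first is governed by the theorem of Wyner [16] and of Ahlswede and Körner [1] on source coding with a helper. Gilad-Bachrach, Navot and Tishby [7] used the second to define the Information Bottleneck (IB) coding problem. They showed that it leads to the same curve, and remarked that the two coding theorems are nevertheless distinct.

The agreement concerns the best codes, and can fail completely for a given code. Suppose that an encoder applies a secret, uniformly random cyclic shift to $X^n$ before encoding. Revealing the shift takes $\log n$ bits, so $I(M;Y^n)$ drops by at most $\log n$. But now $M$ tells nothing about $X_i$ beyond the type $T$ of the block, and
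$$\sum_i I(M;Y_i)\le\sum_i I(T;X_i)\le H(T)=O(\log n).$$
Essentially all the per-letter information has disappeared.

In this example a hint of $\log n$ bits undoes the damage. We ask how long a hint is needed in the worst case. Equivalently, we ask how far the achievability theorem of [7] can be strengthened from *some* code to *every* helper code.

The answer can be read from the IB-curve. Start at the point $(R,I_Y)$ that describes the helper code, and move along a line of slope one for as long as the curve is not exceeded. In the worst case one must either pay the rate added by this move, or discard the code and encode afresh.

### 1.1 Summary of Results

All results hold for every memoryless pair on finite alphabets. Decoders may use any finite reproduction alphabet, and computation is unrestricted.

- Section 2 defines the hint problem for helper codes with vanishing error. Section 3 compares it with earlier work.
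- Section 4 finds the worst-case hint rate exactly. The lower bound is in section 4.1 and the matching construction is in section 4.2.
- Section 5 evaluates the formula on the IB-curve. There it equals $\min\{R,(C-R)^+\}$, where $C$ is the Gács–Körner common information. In particular, if $C=0$, every asymptotically optimal helper code becomes an asymptotically optimal IB code after $o(n)$ extra bits.
- Section 6 treats a single code of any length, assuming only bounds on its mutual informations. At rates where the curve has right slope below one, a randomized hint suffices whose entropy is linear in the code's shortfall, up to a logarithmic term. The leading constant is optimal wherever the curve is positive.

### 1.2 Preliminaries and Notation

The pairs $(X_i,Y_i)$ are i.i.d. with law $p(x,y)$ on finite sets $\mathcal X\times\mathcal Y$. The marginals $p_X,p_Y$ are positive, but $p(x,y)$ may have zeros. We write $W(y|x)=p(y|x)$, and $\pi W$ for the output law of an input law $\pi$. Logarithms are binary. A *description* is a finite-valued random variable $Z$ such that $Z-X^n-Y^n$ is a Markov chain.

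The IB-curve, written $I_Y^{(I)}$ in [7], is
$$F(R)=\max\{I(U;Y)\;:\;U-X-Y,\ I(U;X)\le R\},\qquad R\ge0 .$$
The maximum is attained by a finite-valued $U$, and $F$ is concave and non-decreasing [14, 7]. Since $0\le F(R)\le R$, it is also 1-Lipschitz. We put $F^{-1}(I_Y)=\min\{R:F(R)\ge I_Y\}$.

A subscript $\tau$ means that a quantity is computed under the joint type $\tau$. We use three standard facts [4].

- For fixed $b^n$, at most $2^{nH_\tau(A|B)}$ sequences $a^n$ have joint type $\tau$ with $b^n$.
- An i.i.d. sequence $A^n$, of any law, has joint type $\tau$ with a fixed $b^n$ with probability at most $2^{-nI_\tau(A;B)}$.
- (Covering lemma.) Draw at least $2^{n(I(U;X)+\delta_n)}$ independent words from $p_U^n$, where $\delta_n\downarrow0$ slowly enough. Then with probability tending to one, some word has a joint type with $X^n$ within $o(1)$ of $p(u,x)$.

## 2 Problem Setting

**Definition 1 ($Y$-information).** The $Y$-information of a description $Z$ is
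$$Y_{\rm info}(Z)=\frac1n\sum_{i=1}^n I(Z;Y_i).$$

This is the criterion of [7] with the best decoder. The next lemma shows that a reproduction alphabet whose size does not depend on $n$ comes within any prescribed $\epsilon$ of it.

**Lemma 1.** *Partition the distributions on $\mathcal Y$ into finitely many convex cells, on each of which the entropy varies by at most $\epsilon$. Let $V_i$ be the cell containing the posterior of $Y_i$ given $Z$. Let $Q$ be an independent uniform index in $\{1,\dots,n\}$. Then*
$$Y_{\rm info}(Z)-\epsilon\;\le\; I(V_Q;Y_Q)\;\le\;\frac1n\sum_i I(V_i;Y_i)\;\le\; Y_{\rm info}(Z).$$

*Proof.* The law of $Y_Q$ given $V_Q=v$ is an average of posteriors in the cell $v$, so it lies in $v$. This gives the first inequality. The second holds because $Y_Q$ is independent of $Q$. The third is data processing. □

**Definition 2 (Helper Code).** An $(R,I_Y)$ *helper code* is a sequence of messages $M=f_n(X^n)$, with at most $2^{nR+o(n)}$ values, having the following property. There are functions $e_n(Y^n)$ with at most $2^{n(H(Y)-I_Y)+o(n)}$ values such that $Y^n$ can be recovered from $(M,e_n(Y^n))$ with error probability tending to zero.

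By Fano's inequality, such a code has $I(M;Y^n)\ge nI_Y-o(n)$.

**Theorem 1 ([16, 1] and [7]).** *For $R,I_Y\ge0$, an $(R,I_Y)$ helper code exists if and only if $I_Y\le F(R)$. The same condition is necessary and sufficient for the existence of messages $M=f_n(X^n)$ with at most $2^{nR+o(n)}$ values and $\liminf Y_{\rm info}(M)\ge I_Y$.*

**Definition 3 (Hint Function).** A *hint of rate $r$* is a sequence $Z=\varphi_n(X^n)$ with at most $2^{nr+o(n)}$ values. It may be tailored to the helper code. For $0\le I_Y\le F(R)$, the *guaranteed $Y$-information* is
$$\Gamma(r)=\inf_{(R,I_Y)\text{ helper codes}}\ \ \sup_{\text{hints of rate }r}\ \ \liminf_{n\to\infty}Y_{\rm info}(M,Z).$$
The *hint function* is $r^*(R,I_Y)=\inf\{r\ge0:\Gamma(r)\ge I_Y\}$.

**Definition 4 (Depth).** For $R\ge0$ and any real $I_Y\le F(R)$, the *depth* of the point $(R,I_Y)$ is
$$\rho(R,I_Y)=\max\{r\ge0\;:\;I_Y+r\le F(R+r)\}.$$

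The function $r\mapsto F(R+r)-r$ is continuous, non-increasing and unbounded below. Hence the maximum exists, and $\rho=\rho(R,I_Y)$ satisfies
$$F(R+\rho)=I_Y+\rho,\qquad \lim_{\delta\downarrow0}\rho(R,I_Y-\delta)=\rho .\tag{1}$$

## 3 Relation to Earlier Work on Helper Codes

The per-letter problem of [7] can be viewed as remote source coding under logarithmic loss [8, 3]. These works, like Theorem 1, compare optimal values.

The closest comparison of individual codes is by Wu and Joudeh [15]. They show that every helper code is an IB source code under an excess-loss criterion. In that formulation the decoder reports one distribution for the whole block. Section 4.1 shows that the corresponding statement is false when each letter must be predicted separately, and Theorem 2 measures the failure exactly.

The variables $U_i=(M,Y^{i-1},X_{i+1}^n)$ used below are classical. So is the fact that they shift the two informations of a code by the same amount. This is the Csiszár sum identity, which is central to the image size and entropy characterizations of Körner and Marton [10] and of Csiszár and Körner [4]. It is normally a tool for converses, and $U_i$ is not available to a decoder. Our step is to realize the common shift as the cost of an actual message. The sampling procedure is modelled on a systematic scan of the Gibbs sampler [6]. Analyzing a process through a forward and a backward martingale is an idea of Lyons and Zheng [12].

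Austin [2] showed that a distribution with dual total correlation at most $\delta^3n$ is a low-information mixture of distributions that are, on average, $O(\delta)$-close to products in transportation distance. Corollary 2 has a similar flavor for near-optimal codes. It controls relative entropy, with a bound linear in the code's shortfall.

Our hard codes are the binned quantizers of Wyner and Ziv [17]. The counting argument applied to them is of the kind used by Schieler and Cuff [13] for lossy descriptions of a word from a random codebook. The new conclusion is that no helper code needs a higher hint rate than these do.

## 4 The Hint Theorem

**Theorem 2.** *Let $0\le I_Y\le F(R)$ and $\rho=\rho(R,I_Y)$. Then*
$$\Gamma(r)=F(r)\quad\text{for }0\le r<\rho,\qquad\qquad \Gamma(r)\ge\max\{I_Y,F(r)\}\quad\text{for }r\ge\rho .$$
*Consequently*
$$r^*(R,I_Y)=\min\{\rho(R,I_Y),\;F^{-1}(I_Y)\}.\tag{2}$$

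A hint that ignores $M$ gives $\Gamma(r)\ge F(r)$, by Theorem 1. It remains to prove $\Gamma(r)\le F(r)$ for $r<\rho$, and $\Gamma(\rho)\ge I_Y$. Formula (2) then follows.

Both proofs use posteriors whose average is only close to $p_X$. For a finitely supported law $\mu$ on distributions $\pi$ over $\mathcal X$, put
$$A(\mu)=E_\mu D(\pi\|p_X),\qquad B(\mu)=E_\mu D(\pi W\|p_Y),\qquad b(\mu)=E_\mu\pi .$$

**Lemma 2.** *There is a constant $c$, depending only on $p_X$, such that*
$$B(\mu)\le F(A(\mu))+c\,\|b(\mu)-p_X\|_1 .$$

*Proof.* Let $p_{\min}=\min_xp_X(x)$ and $c_0=\log(1/p_{\min})$, so that $0\le B\le A\le c_0$. Put $\epsilon=\|b-p_X\|_1/p_{\min}$. We show that $B\le F(A)+2c_0\epsilon$. This is trivial if $\epsilon\ge1$.

If $\epsilon=0$, then $\mu$ is the law of the posterior of $X$ given a variable $U$ with $I(U;X)=A$ and $I(U;Y)=B$. Hence $B\le F(A)$.

If $0<\epsilon<1$, then $(1-\epsilon)b\le p_X$ coordinatewise. Adding one atom of mass $\epsilon$ to $(1-\epsilon)\mu$ therefore gives a law with mean $p_X$. By the previous case,
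$$(1-\epsilon)B\le F(A+\epsilon c_0)\le F(A)+\epsilon c_0 .\qquad\square$$

### 4.1 A Helper Code That Resists Short Hints

The following lemma gives $\Gamma(r)\le F(r)$ for $r<\rho$. Its second part is needed in section 6.

**Lemma 3.** *Let $0\le I_Y\le F(R)$ and suppose that $\rho=\rho(R,I_Y)>0$. There is an $(R,I_Y)$ helper code such that every sequence of descriptions $Z$ satisfies the following.*

*(a) If $Z$ has at most $2^{nr+o(n)}$ values and $r<\rho$, then $\limsup Y_{\rm info}(M,Z)\le F(r)$.*

*(b) $Y_{\rm info}(M,Z)\le(1+I_Y/\rho)\,H(Z|M)/n+o(1)$.*

*Proof.* Choose $U$ attaining $F(R+\rho)$, and put $R_U=I(U;X)$. By (1),
$$I_Y+\rho=I(U;Y)\le R_U\le R+\rho .$$
For large $n$, fix a partition as in Lemma 1 with at most $\log n$ cells and with $\epsilon=\epsilon_n\to0$. Let $\mathcal V$ be its set of cells. The number of joint types of $(U,V,X)$ is $2^{o(n)}$.

**Codebook.** Draw independent words $u(m,k)$ from $p_U^n$ for
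$$1\le m\le N=\lceil2^{n(R_U-\rho+\delta_n)}\rceil,\qquad 1\le k\le L=\lceil2^{n\rho}\rceil,$$
with $\delta_n$ as in the covering lemma. The encoder finds the word $u(M,J)$ whose joint type with $X^n$ is nearest to $p(u,x)$, breaking ties by a fixed rule. It sends only $M$.

For fixed $m$, $v\in\mathcal V^n$ and a joint type $\tau$, count the indices $k$ for which $(u(m,k),v)$ has type $\tau$. This count is binomial with mean at most $L2^{-nI_\tau(U;V)}$. A binomial variable exceeds a number $t$ that is at least six times its mean with probability at most $2^{-t}$. There are $2^{o(n^2)}$ triples $(m,v,\tau)$. So with probability tending to one, all of them satisfy
$$\#\{k:(u(m,k),v)\text{ has type }\tau\}\le n^2+6L\,2^{-nI_\tau(U;V)}.\tag{3}$$
Fix a sequence of codebooks for which (3) holds and the joint type of $(u(M,J),X^n)$ converges to $p(u,x)$ in probability.

**The code is a helper code.** We have $N\le2^{nR+o(n)}$. By the law of large numbers, the joint type of $(u(M,J),Y^n)$ converges to $p(u,y)$ in probability. Thus, with probability tending to one, $Y^n$ lies in a list determined by $M$ of size at most
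$$L\,2^{nH(Y|U)+o(n)}=2^{n(H(Y)-I_Y)+o(n)}.$$
Hash $\mathcal Y^n$ at random into a set $n$ times as large as this bound. Another member of the list collides with $Y^n$ with probability at most $1/n$. Some fixed hash function therefore serves as $e_n$.

**What a hint can describe.** Let $Z$ be any description. Let $V^n=v(M,Z)$ be the cells of the posteriors of the $Y_i$ given $(M,Z)$. Let $T$ be the joint type of $(u(M,J),V^n,X^n)$, and put
$$\ell=\lceil-\log P(Z|M)\rceil .$$
For each $m$, at most $2^j$ values of $Z$ have $\ell=j$. A union bound over $m$, these values, and the indices counted in (3) gives
$$\begin{aligned}
P(T=\tau,\ \ell=j)&\le N\,2^j\,\bigl(n^2+6L2^{-nI_\tau(U;V)}\bigr)\,2^{-nI_\tau(X;U,V)}\\
&\le 2^{\,j-nG(\tau)+o(n)},
\end{aligned}$$
uniformly in $\tau$ and $j$, where
$$G(\tau)=\min\{\rho,I_\tau(U;V)\}+I_\tau(X;V|U)+I_\tau(X;U)-R_U .$$

Fix $\gamma>0$. Summing over $\tau$ and over $j\le n(G(\tau)-\gamma)$ shows that $\ell/n>G(T)-\gamma$ with probability tending to one. Also $|I_T(X;U)-R_U|\le\gamma$ with probability tending to one. On these two events,
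$$\min\{\rho,I_T(U;V)\}+I_T(X;V|U)\le\ell/n+2\gamma .\tag{4}$$
Put $a=\ell/n+3\gamma$. There are two cases.

- If $I_T(U;V)\le\rho$, then (4) gives $I_T(X;V)\le I_T(U,X;V)\le a$.
- Otherwise (4) gives $a\ge\rho$ and $I_T(X;V)\le I_T(X;U,V)\le R_U-\rho+a\le R+a$.

In both cases $F(I_T(X;V))\le\Psi(a)$, where
$$\Psi(a)=\begin{cases}F(a),&a<\rho,\\ F(R+a),&a\ge\rho.\end{cases}$$

**From types to $Y$-information.** Given $T=\tau$, the pair $(V_Q,X_Q)$ has law $\tau_{VX}$, and $Y_Q$ is drawn from $W(\cdot|X_Q)$. Let $\mu_\tau$ be the law of the posterior $\tau_{X|V}(\cdot|V)$. By Lemma 1,
$$Y_{\rm info}(M,Z)\le I(V_Q,T;Y_Q)+\epsilon_n=E\,B(\mu_T)+\epsilon_n .$$
Now $A(\mu_\tau)=I_\tau(X;V)+D(\tau_X\|p_X)$ and $b(\mu_\tau)=\tau_X$. The type of $X^n$ converges to $p_X$ in probability. Since $F$ is bounded and Lipschitz, Lemma 2 gives
$$Y_{\rm info}(M,Z)\le E\,F(I_T(X;V))+o(1)\le E\,\Psi(\ell/n+3\gamma)+o(1).\tag{5}$$

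For (a), the bound on the number of values of $Z$ implies $\ell\le n(r+\gamma)$ with probability tending to one. If $r+4\gamma<\rho$, the right side of (5) is thus at most $F(r+4\gamma)+o(1)$. Let $\gamma\downarrow0$.

For (b), we have $\Psi(a)\le a$ when $a<\rho$. When $a\ge\rho$, (1) and the Lipschitz property give $\Psi(a)\le I_Y+a$. Hence $\Psi(a)\le(1+I_Y/\rho)a$ for all $a\ge0$. Insert this in (5), use $E\ell\le H(Z|M)+1$, and let $\gamma\downarrow0$. □

### 4.2 Achievability of the Depth

We now construct a hint for an arbitrary code. The sequential learner predicts $Y_i$ from $(M,Y^{i-1})$. We replace the true labels by surrogates $S_i$ that serve this purpose equally well. The surrogate $S_i$ is drawn without consulting $X_i$, which keeps its cost low.

Let $M$ be any description, and put $U_i=(M,Y^{i-1},X_{i+1}^n)$. Let $\pi_i(\cdot|u)$ be the law of $X_i$ given $U_i=u$, taken to be $p_X$ when $u$ has probability zero. Since $U_i-X_i-Y_i$ is a Markov chain, the law of $Y_i$ given $U_i=u$ is $q_i(\cdot|u)=\pi_i(\cdot|u)W$.

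**Definition 5 (Sweep).** Given $(M,X^n)$, for $i=1,\dots,n$ draw $S_i$ with fresh randomness from
$$q_i(\cdot\,|\,\tilde U_i),\qquad\text{where }\tilde U_i=(M,S^{i-1},X_{i+1}^n).$$

The sweep does not read $Y^n$, so $(M,S^n)$ is a description.

**Lemma 4.** *(a) For $1\le i\le n+1$, the triple $(M,S^{i-1},X_i^n)$ has the law of $(M,Y^{i-1},X_i^n)$.*

*(b) With $u_i=(m,s^{i-1},x_{i+1}^n)$, the joint law of $(M,X^n,S^n)$ is*
$$P_{MX^n}(m,x^n)\prod_{i=1}^n q_i(s_i|u_i)\;=\;P_{MY^n}(m,s^n)\prod_{i=1}^n\pi_i(x_i|u_i).\tag{6}$$
*In particular, given $(M,S^n,X_{i+1}^n)$, the letter $X_i$ has law $\pi_i(\cdot|\tilde U_i)$.*

*Proof.* Part (a) is trivial for $i=1$. If it holds for $i$, then $\tilde U_i$ has the law of $U_i$. Hence $(\tilde U_i,S_i)$ has the law of $(U_i,Y_i)$, which is the claim for $i+1$.

The left side of (6) is the joint law by construction. Put
$$P_i=P(M=m,\ Y^i=s^i,\ X_{i+1}^n=x_{i+1}^n).$$
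Then $P_{i-1}=P(U_i=u_i)\,\pi_i(x_i|u_i)$ and $P_i=P(U_i=u_i)\,q_i(s_i|u_i)$. Therefore
$$P_{i-1}\,q_i(s_i|u_i)=P_i\,\pi_i(x_i|u_i).$$
Applying this for $i=1,\dots,n$ turns the left side of (6) into the right side. The right side describes drawing $(M,S^n)$ first and then $X_n,\dots,X_1$ in that order, which proves the last claim. □

Write $\hat\pi_i=\pi_i(\cdot|\tilde U_i)$ and $\hat q_i=\hat\pi_iW$, and define the information densities
$$\lambda=\log\frac{P(S^n|M,X^n)}{P(S^n|M)},\qquad \imath_X=\log\frac{P(X^n|M)}{p_X^n(X^n)},\qquad \imath_Y=\log\frac{P(S^n|M)}{p_Y^n(S^n)} .$$
The two sides of (6) give two expressions for $\lambda$. Almost surely,
$$\lambda+\imath_Y=\sum_{i=1}^n\log\frac{\hat q_i(S_i)}{p_Y(S_i)},\qquad\qquad \lambda+\imath_X=\sum_{i=1}^n\log\frac{\hat\pi_i(X_i)}{p_X(X_i)}.\tag{7}$$

**Lemma 5.** *(a) $Y_{\rm info}(M,S^n)\ge I(M;Y^n)/n$.*

*(b) If $I(M;X^n)\le nR$ and $I(M;Y^n)\ge nI_Y$, then $I(S^n;X^n|M)\le n\rho(R,I_Y)$.*

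*Proof.* By Lemma 4(a), $(M,S^{i-1},X_i)$ and $(M,Y^{i-1},X_i)$ have the same law. Given either triple, $Y_i$ has law $W(\cdot|X_i)$. Hence
$$\sum_iI(M,S^n;Y_i)\ge\sum_iI(M,S^{i-1};Y_i)=\sum_iI(M,Y^{i-1};Y_i)=I(M;Y^n).$$

For (b), let $h=E\lambda=I(S^n;X^n|M)$. Taking expectations in (7) and using Lemma 4(a),
$$h+I(M;Y^n)=\sum_iI(U_i;Y_i),\qquad h+I(M;X^n)=\sum_iI(U_i;X_i).$$
Each $I(U_i;Y_i)$ is at most $F(I(U_i;X_i))$. Concavity and monotonicity of $F$ give $I_Y+h/n\le F(R+h/n)$. This implies both $I_Y\le F(R)$ and the claim. □

A hint of fixed length requires a bound on $\lambda$ itself, and not only on its mean.

**Lemma 6.** *For the sweep of an $(R,I_Y)$ helper code and every $\eta>0$,*
$$P\bigl(\lambda>n(\rho(R,I_Y)+\eta)\bigr)\to0 .$$

*Proof.* Let $\mu$ be the empirical law of $\hat\pi_1,\dots,\hat\pi_n$. By Definition 5, the variables
$$\log\frac{\hat q_i(S_i)}{p_Y(S_i)}-D(\hat q_i\|p_Y)$$
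are martingale differences when $(M,X^n)$ is given and $S_1,\dots,S_n$ are revealed in order. By Lemma 4(b), the variables
$$\log\frac{\hat\pi_i(X_i)}{p_X(X_i)}-D(\hat\pi_i\|p_X)\qquad\text{and}\qquad \mathbf 1[X_i=x]-\hat\pi_i(x)$$
are martingale differences when $(M,S^n)$ is given and $X_n,\dots,X_1$ are revealed in order.

All these differences have uniformly bounded second moments, because $t\log^2t$ is bounded on $(0,1]$. Each of their sums therefore has variance $O(n)$. With (7) and the law of large numbers for $X^n$, we obtain, in probability,
$$\frac{\lambda+\imath_Y}{n}-B(\mu)\to0,\qquad\frac{\lambda+\imath_X}{n}-A(\mu)\to0,\qquad b(\mu)\to p_X .\tag{8}$$

Fix $\delta>0$. Since $M$ is a function of $X^n$, we have $\imath_X=-\log P(M)$. The bound on the number of messages gives $P(\imath_X>n(R+\delta))\to0$.

Next, for each $m$ the decoder of Definition 2 can output at most $2^{n(H(Y)-I_Y)+o(n)}$ sequences. Those among them with $P(y^n|m)<2^{-n(H(Y)-I_Y+\delta/2)}$ have total conditional probability $o(1)$. Decoding succeeds with probability tending to one, and $-\frac1n\log p_Y^n(Y^n)\to H(Y)$. Since $(M,S^n)$ has the law of $(M,Y^n)$, it follows that $P(\imath_Y<n(I_Y-\delta))\to0$.

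Combine these two bounds with (8) and Lemma 2. With probability tending to one, either $\lambda<0$ or
$$I_Y+\frac\lambda n-2\delta\;\le\;B(\mu)\;\le\;F(A(\mu))+\delta\;\le\;F\Bigl(R+\frac\lambda n\Bigr)+3\delta .$$
In either case $\lambda\le n\rho(R,I_Y-5\delta)$. By (1), a small enough $\delta$ gives the lemma. □

*Proof (Achievability in Theorem 2).* Fix an $(R,I_Y)$ helper code. By Lemma 6 there are numbers $t_n\ge0$ with $t_n=n\rho+o(n)$ and $P(\lambda>t_n)\to0$. We transmit the sweep by rejection sampling, a standard method of channel simulation (see [9]).

Suppose first that the encoder and decoder share independent randomness $\Omega$. For each $m$ it contains $\lceil n2^{t_n}\rceil$ independent candidates drawn from $P_{S^n|M}(\cdot|m)$, together with the coins for the following test. Given $(m,x^n)$, the encoder accepts a candidate $s^n$ with probability $2^{\lambda-t_n}\mathbf 1[\lambda\le t_n]$, where $\lambda$ is evaluated at $(m,x^n,s^n)$. The hint $Z$ is the index of the first accepted candidate, or $1$ if there is none. It has at most $2^{n\rho+o(n)}$ values. Let $\bar S^n$ be the candidate it names.

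Put $g=P(\lambda\le t_n|M,X^n)$, so that $g\to1$ in probability. Given $(M,X^n)$, each trial succeeds with probability $2^{-t_n}g$, so all trials fail with probability at most $e^{-ng}$. An accepted candidate has the law of $S^n$ given $(M,X^n)$ and the event $\lambda\le t_n$. We can therefore couple $\bar S^n$ and $S^n$, with the same $(M,X^n,Y^n)$, so that
$$\xi_n=P(\bar S^n\ne S^n)\le E\,[\,1-g+e^{-ng}\,]\to0 .$$
Conditioning on the indicator of disagreement gives, for every $i$,
$$H(Y_i|M,\bar S^n)\le H(Y_i|M,S^n)+h_2(\xi_n)+\xi_n\log|\mathcal Y|,$$
where $h_2$ is the binary entropy. By Lemma 5(a) and Fano's inequality, $Y_{\rm info}(M,\bar S^n)\ge I_Y-o(1)$.

Finally, $\bar S^n$ is a function of $(M,Z,\Omega)$, and $\Omega$ is independent of $(X^n,Y^n)$. Hence
$$\frac1n\sum_iI(M,Z;Y_i\,|\,\Omega)\ge I_Y-o(1).$$
Some value of $\Omega$ does at least as well as the average. Fixing it makes $Z$ a function of $X^n$ and proves $\Gamma(\rho)\ge I_Y$. □

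## 5 Properties of the Hint Function

We first consider codes on the curve. Join $x$ to $y$ when $p(x,y)>0$. The Gács–Körner common information $C$ is the entropy of the connected component that contains $(X,Y)$ [5]. It is zero, for example, when $p(x,y)$ has no zeros.

**Corollary 1.** *For every $R\ge0$, $\;r^*(R,F(R))=\min\{R,(C-R)^+\}$.*

*Proof.* We recall why $F(a)=a$ exactly when $a\le C$. If $U-X-Y$ and $I(U;Y)=I(U;X)$, then $I(U;X|Y)=0$. Thus $p(u|x)=p(u|y)$ whenever $p(x,y)>0$. So $p(u|x)$ depends only on the component of $x$, and $I(U;X)\le C$. Conversely, the component itself gives $F(C)=C$, and concavity covers smaller rates.

Suppose that $F(R+r)\ge F(R)+r$ for some $r>0$. A concave 1-Lipschitz function with this property has slope one on all of $[0,R+r]$, so $R+r\le C$. Hence $\rho(R,F(R))=(C-R)^+$. For $R\le C$ we also have $F^{-1}(F(R))=R$. Now apply (2). □

For $Y=X$ and $R\le H(X)$ the formula is $\min\{R,H(X)-R\}$. The two terms correspond to encoding afresh and to completing the description of $X^n$.

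For an example below the curve, let $X$ be a uniform bit, and let $Y$ be $X$ erased with probability $\alpha\in(0,1)$. Then $F(R)=(1-\alpha)\min\{R,1\}$, and
$$r^*(R,I_Y)=\min\Bigl\{\frac{(1-\alpha)R-I_Y}{\alpha},\ \ 1-\alpha-I_Y,\ \ \frac{I_Y}{1-\alpha}\Bigr\}.$$

Near the curve the depth is determined by the slope. Let $s$ be the right derivative of $F$ at $R$. If $R>C$, then $s\le F(R)/R<1$.

**Lemma 7.** *If $s<1$, then $\rho(R,F(R)-d)\le d/(1-s)$ for all $d\ge0$. The ratio of the two sides tends to one as $d\downarrow0$.*

*Proof.* By (1), $d=\rho-(F(R+\rho)-F(R))$. Concavity gives $d\ge(1-s)\rho$. In particular $\rho\to0$ with $d$, and then $d=(1-s)\rho+o(\rho)$. □

## 6 Hints at a Fixed Block Length

We now drop the requirement of vanishing error and consider a single code. Its hint may be randomized, and is measured by entropy.

**Theorem 3.** *Let $n\ge1$, and let $M$ be a description with $I(M;X^n)\le nR$ and $I(M;Y^n)=nI_Y$. Put $\rho=\rho(R,I_Y)$. There is a variable $Z$, computed from $(M,X^n)$ and one private biased coin, such that*
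$$Y_{\rm info}(M,Z)\ge I_Y\qquad\text{and}\qquad H(Z|M)\le n\rho+\log(n\rho+1)+5 .$$

*Proof.* We use the strong functional representation lemma of Li and El Gamal [11]. For finite-valued $(\xi,\zeta)$, it provides a variable $\Omega$ independent of $\xi$ such that $\zeta$ is a function of $(\xi,\Omega)$ and
$$H(\zeta|\Omega)\le I(\xi;\zeta)+\log(I(\xi;\zeta)+1)+4 .$$
Apply it to the law of $(X^n,S^n)$ given $M=m$, for each $m$. Collect the resulting variables in one $\Omega$, taken independent of $(M,X^n,Y^n)$. Lemma 5 and concavity of the logarithm give
$$H(S^n|M,\Omega)\le n\rho+\log(n\rho+1)+4,\qquad \frac1n\sum_iI(M,S^n;Y_i|\Omega)\ge I_Y .$$

Each value of $\Omega$ selects one of finitely many maps $(m,x^n)\mapsto s^n$. Each map gives a point in the plane, consisting of its conditional entropy and its $Y$-information. Start from the average point and increase the second coordinate until the boundary of the convex hull is reached. The resulting point is a mixture of at most two maps. Let the coin choose between them, and let $Z$ consist of the coin and the output of the chosen map. The coin adds at most one bit of entropy. □

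**Corollary 2.** *Suppose that $F$ has right slope $s<1$ at $R$. Let $M$ be a description with $I(M;X^n)\le nR$ and $I(M;Y^n)=nF(R)-K$. The hint of Theorem 3 satisfies*
$$\sum_iI(M,Z;Y_i)\ge I(M;Y^n),\qquad H(Z|M)\le\frac K{1-s}+\log\Bigl(\frac K{1-s}+1\Bigr)+5 .\tag{9}$$
*If $s>0$, it also leaves the source letters nearly independent:*
$$\sum_iH(X_i|M,Z)-H(X^n|M,Z)\le\frac Ks+H(Z|M).\tag{10}$$
*If $F(R)>0$, the entropy bound in (9) cannot be replaced by $c'K+o(n)$ for any constant $c'<1/(1-s)$, however the hint is chosen.*

*Proof.* The bounds (9) follow from Theorem 3 and Lemma 7.

For (10), let $a=\frac1n\sum_iI(M,Z;X_i)$. By concavity,
$$F(R)-K/n\le Y_{\rm info}(M,Z)\le F(a)\le F(R)+s(a-R),$$
so $na\ge nR-K/s$. The left side of (10) equals $I(M,Z;X^n)-na$, and $I(M,Z;X^n)\le nR+H(Z|M)$.

For the last claim, take a small $d>0$. Put $I_Y=F(R)-d$ and $R'=R-d^2$, so that $0<I_Y\le F(R')$. Since $F$ is non-decreasing and 1-Lipschitz,
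$$\rho(R,I_Y+d^2)\le\rho(R',I_Y)\le\rho(R,I_Y).$$
By Lemma 7, $\rho'=\rho(R',I_Y)$ is asymptotic to $d/(1-s)$ as $d\downarrow0$.

Take the $(R',I_Y)$ helper code of Lemma 3. For large $n$ it has $I(M;X^n)\le nR$ and $K\le nd+o(n)$. By Lemma 3(b), any hint satisfying the first inequality of (9) has
$$H(Z|M)\ge n\,\frac{\rho'I_Y}{\rho'+I_Y}-o(n).$$
For small $d$, the coefficient of $n$ exceeds $c'd$. □

The left side of (10) is the average relative entropy between the posterior of $X^n$ and the product of its marginals. So for $0<s<1$, a code within $K$ bits of the curve can be refined with $O(K+1)$ bits into a code whose posteriors are, on average, within $O(K+1)$ bits of product distributions. Neither bound depends on $n$.

## 7 Conclusions and Further Research

The coding theorem of [7] shows that per-letter prediction and helper coding have the same optimal tradeoff. We have found the worst-case cost of converting a given helper code with vanishing error into a per-letter code of the same accuracy. It is the smaller of the code's depth below the IB-curve and the rate of a new code. The upper bound also gives a constructive meaning to the common term in the Csiszár sum identity: it is the information needed to supply surrogate labels in place of true ones.

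Three questions remain open.

1. For $r\ge\rho$ we have only bounded $\Gamma(r)$ from below. What is the worst-case cost of an accuracy higher than the code's own $I_Y$?
2. When hints are measured by entropy, Lemma 3(b) and Theorem 3 place the worst-case rate between $\rho I_Y/(\rho+I_Y)$ and $\rho$. These agree to first order as $\rho/I_Y\to0$. What is the exact value elsewhere?
3. The sweep uses exact conditional distributions. For which structured codes can comparable hints be computed efficiently?
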